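# Service-the-Longest-Queue Entanglement Switching with Few Qubits per Node: Throughput and Delay in Large Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the SLQ($d$) policy of Yau, Vasantam and Vardoyan, a free resource of an Entanglement Generation Switch samples $d$ request queues and serves the longest. Their analysis gives every node as many communication qubits as the switch has resources. We treat nodes with a bounded number of qubits, possibly one. We consider a large number $N$ of nodes, order $N$ resources, and dense Poisson traffic: each node shares flows of comparable rates with a positive fraction of the others. Service times are exponential with a common rate, and back-off is at least as fast as service. In this regime we prove three results. First, for every $d$, a sufficiently large fixed ratio of back-off rate to service rate stabilizes all such traffic with a given margin from the capacity constraints. The policy needs no knowledge of individual rates and a bounded number of queries per entangled pair. Second, for $d=1$ and heterogeneous traffic, we find the asymptotic stability region and the stationary queue size distributions. Third, we do the same for every $d$ when the nodes are identical and all pairs carry equal traffic.

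## I. Introduction

Distributed quantum applications consume entanglement, and an Entanglement Generation Switch (EGS) supplies it without using quantum memory [2], [3]. The switch lends one of its $m$ Bell state analyzers (BSAs) to a pair of nodes until they succeed in becoming entangled. During that time, each of the two nodes must also commit a communication qubit.

Yau, Vasantam and Vardoyan [1] proposed keeping the request queues at the nodes. A free BSA polls $d$ random queues and serves the longest. One motivation was that a poll reveals whether the nodes have qubits available. Their analysis, however, gives each node $m$ qubits, so a qubit is always available. They observe that with fewer qubits the empirical process is not Markov, so their mean-field method does not apply, and they leave that case open [1, Remark 1].

Near-term nodes have few qubits, and this changes the problem. With one qubit per node, the jobs in service form a matching. A backlogged flow blocks its neighbors and thereby helps the flows that they block, so the system is not monotone. It is then unclear how much of the switch capacity blind polling can use.

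We answer this question for large switches with dense traffic. Section III-A gives the assumptions: flow rates are comparable, there is one exponential service rate, $m$ is of order $N$, qubit counts are bounded, and back-off is at least as fast as service. Our contributions are as follows.

- **Throughput (Theorem 1).** For every $d$, SLQ($d$) with sufficiently fast back-off is stable whenever the BSAs, and the qubits of each node, are loaded to at most a fraction $1-\varepsilon$ of their capacity. Traffic and qubit counts may be heterogeneous. The required ratio of back-off rate to service rate does not depend on $N$.

- **Heterogeneous traffic, $d=1$ (Theorem 2).** Let $s^*$ be the polling rate per flow, and let $a_u^*$ be the availability of node $u$ obtained by inverting Erlang's formula. Up to an arbitrarily small margin, a large switch is stable exactly when $\lambda_{uv}<s^*a_u^*a_v^*$ for every flow $uv$. Queue sizes are asymptotically geometric.

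- **Homogeneous all-pairs traffic, every $d$ (Theorem 3).** With $\alpha=(a^*)^2$, the corresponding condition is $\lambda<s^*(1-(1-\alpha)^d)$. The stationary tail probabilities converge to the solution of
$$\pi_0=1,\qquad \pi_{k+1}=\alpha^{-1}\big[1-(1-\lambda\pi_k/s^*)^{1/d}\big].$$
Setting $\alpha=1$ gives the recursion of [1].

These theorems concern positive recurrence and stationary distributions of the finite stochastic system. No decoupling hypothesis is assumed.

Section II reviews the background. Section III contains the model, the theorems and their proofs. Section IV evaluates the formulas, and Section V lists what remains open.

## II. Background and Related Work

### A. Entanglement Generation Switch

A *flow* is a pair of nodes that requests entanglement, and a *job* is a request for one entangled pair. A job in service holds one BSA and one qubit at each of its two nodes. All three are released when the job completes.

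### B. The Erlang Loss System

Let $\mathsf L(\nu)$ be the generator of the chain on $\{0,\dots,c\}$ that moves up at rate $\nu$ when below $c$, and down at rate $j$ in state $j$. Its equilibrium is a truncated Poisson law, whose mass at $c$ is the blocking probability $B_c(\nu)$. The carried load $\nu(1-B_c(\nu))$ increases strictly from $0$ to $c$ [16].

For $\rho\in[0,c)$, define the *availability* $A_c(\rho)=1-B_c(\nu)$, where $\nu$ has carried load $\rho$. The function $A_c$ decreases continuously from $1$ to $0$, and $A_1(\rho)=1-\rho$. We also use the elementary bounds $A_c(\rho)\ge1-\rho/c$ and $1-B_c(\nu)\ge1/(1+\nu)$.

### C. Related Work

Limited qubits at an EGS are treated in [3] for a loss model without queues. The throughput region of an EGS under unrestricted scheduling is described in [4], and [5] gives centralized schedulers for memory-equipped switches. Serving the longest of $d$ sampled queues was studied in [6], [7] without conflicts between queues.

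Under matching constraints, MaxWeight attains full throughput [8], while the general guarantee for maximal matchings is one half [9]. Random access attains full throughput when its parameters adapt to the queues [10]. Closest to Theorem 1 is the work of Marbach, Eryilmaz and Ozdaglar [11]. They prove asymptotic throughput optimality of carrier-sense access with many small flows, using attempt probabilities chosen from the traffic rates. In SLQ($d$), all flows are polled at the same rate.

Exact stability conditions for random access with fixed parameters are known to be difficult, and the saturated throughputs do not determine them [12], [13]. Asymptotic regions are known for a single shared channel [14]. Closest to Theorem 2 is the work of Cecchi, Borst, van Leeuwaarden and Whiting [15]. For a fixed number of user classes, they obtain a two-time-scale mean-field limit with a geometric fixed point. They prove convergence of stationary distributions when all classes conflict. In our model, the numbers of constraints and of simultaneous services both grow with $N$.

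We borrow several general ideas. Products of availabilities come from the Erlang fixed point [16]. Entropy Lyapunov functions appear in [17], [18], the cut norm comes from [19], and our treatment of the fast time scale follows [20]. Lemma 11 is in the spirit of steepness comparisons for travelling waves.

## III. Model and Mean-field Analysis

### A. Model and Assumptions

There are $N$ nodes, $m$ BSAs, and a set of $n$ flows, each a distinct unordered pair $f=uv$. Node $u$ has $c_u\ge1$ qubits. Jobs of flow $f$ arrive as independent Poisson processes of rate $\lambda_f$, and service times are independent exponentials of rate $\mu$.

Let $Q_f$ be the number of waiting jobs of $f$, and let $M_f$ be the number in service. Put
$$X_u=\sum_{f\ni u}M_f,\qquad Y=\sum_fM_f,\qquad I_u=\mathbf 1\{X_u<c_u\}.$$
Flow $uv$ is *ready* if $Q_{uv}>0$ and $I_uI_v=1$.

A BSA polls immediately after completing a job, and at rate $\gamma$ while idle. It samples $d$ flows uniformly with replacement and serves a longest ready one, breaking ties uniformly. If none is ready, it idles. This is the model of [1], except that flows lacking a free qubit are skipped. The process $(Q,M)$ is an irreducible Markov chain.

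Define the loads
$$\rho_u=\frac1\mu\sum_{f\ni u}\lambda_f,\qquad Y^*=\frac1\mu\sum_f\lambda_f.$$
By Little's law, no policy is stable unless $\rho_u\le c_u$ for all $u$ and $Y^*\le m$.

We choose the unit of time so that $\mu=N$. Fix $d\ge1$, $K\ge1$, $\varepsilon\in(0,1)$ and $\kappa=\gamma/\mu\ge1$. A switch is *admissible* if:

1. every node belongs to at least $N/K$ flows, and $1/K\le\lambda_f\le K$ for every flow;
2. $N/K\le m\le KN$, and $c_u\le K$ for every node;
3. $Y^*\le(1-\varepsilon)m$, and $\rho_u\le(1-\varepsilon)c_u$ for every node.

A class of admissible switches is *uniformly stable* if there are $N_0,\omega,C>0$ such that each member with $N\ge N_0$ is positive recurrent and satisfies, in stationarity,
$$\frac1n\sum_f\mathbb E\,e^{\omega Q_f}\le C. \tag{1}$$

Finally, set
$$a_u^*=A_{c_u}(\rho_u)\ge\varepsilon,\qquad s^*=\frac{\gamma(m-Y^*)+\mu Y^*}{n}.$$
Let $q_u^*$ be the Erlang equilibrium on $\{0,\dots,c_u\}$ with carried load $\rho_u$. Constants $C$ may depend on $d,K,\varepsilon,\kappa$ unless stated otherwise. Sums involving $uv$ range over flows.

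### B. Derivation of Mean-field Equations

Write $\Phi_j(z)=1-(1-z)^j$ and $\Phi=\Phi_d$. For $k\ge1$, let $G_k$ be the fraction of flows that are ready and have at least $k$ waiting jobs. A poll selects a given ready flow of length $k$ with probability $h_k/n$, where
$$h_k=\int_0^1\Phi'\big(tG_k+(1-t)G_{k+1}\big)\,dt.$$
The numbers $h_k$ are nondecreasing in $k$, and $d(1-G_k)^{d-1}\le h_k\le d$.

The polling rate per flow is $s=S(2Y/N)$, where
$$S(y)=\frac{\gamma m-(\gamma-\mu)\min(Ny/2,m)}{n}.$$
The function $S$ is nonincreasing and Lipschitz, with values in $[2/K,\,2K^2\kappa]$. Put
$$\sigma_0=0,\qquad \sigma_k=sh_k,\qquad \nu_u=\frac1N\sum_v\sigma_{Q_{uv}}I_v.$$

A completion changes each $G_k$ by $O(1/N)$. Completions at a given node occur at rate $O(N)$, and a poll samples a given flow with probability $O(N^{-2})$. Therefore flow $uv$ starts a job at rate
$$\sigma_{Q_{uv}}I_uI_v+O(1/N). \tag{2}$$
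Likewise, $X_u$ increases at rate $N\nu_uI_u+O(1)$ and decreases at rate $NX_u+O(1)$. Qubits thus evolve $N$ times faster than queues.

To each node we attach a random distribution $q_u(t)$ on $\{0,\dots,c_u\}$. It starts uniform and solves the *node equation*
$$\dot q_u=Nq_u\mathsf L(\nu_u(t)). \tag{3}$$
For a distribution $q$, write $a=1-q_c$ and $y=\sum_jjq_j$; this defines $a_u$ and $y_u$. Note that $\dot y_u/N=a_u\nu_u-y_u$. Since $\nu_u$ is bounded, $q_u$ stays positive and $a_u\ge1/C$.

For two distributions, put $E_j=\sum_{i\ge j}(q_i-q_i')$, $\Delta=\sum_j|E_j|$ and $\Delta_+=\sum_j(E_j)_+$.

**Lemma 1.** *If $q,q'$ solve (3) with inputs $\nu,\nu'$, then almost everywhere*
$$\dot\Delta/N+\Delta\le a|\nu-\nu'|-\nu'|a-a'|,\qquad \dot\Delta_+/N+\Delta_+\le(\nu-\nu')_+.$$

*Proof.* With $E_0=E_{c+1}=0$,
$$\dot E_j/N=\nu'(E_{j-1}-E_j)-j(E_j-E_{j+1})+(\nu-\nu')q_{j-1}.$$
Multiply by $\operatorname{sgn}E_j$, or by $\mathbf 1\{E_j>0\}$, and sum over $j$. Finally use $|E_c|=|a-a'|$. ∎

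Let $\tau=\log\log N$ and $h=\tau/N$. A uniformly bounded adapted process $g$ is *slow* if $g(t)$ is within $o(1)$ in $L^1$ of a variable determined at time $t-h$. This is required uniformly in $t\ge h$, in the initial state, and in any indices of $g$. Bounded functions of one queue are slow, and so are products of slow processes.

**Lemma 2.** *The processes $\sigma_k$, $\sigma_{Q_f}$, $\nu_u$ and $q_u$ are slow. For slow $g$ and $g_v$, fixed $L$ and $u\ne v$,*
$$\mathbb E\Big|\frac1N\sum_vg_v\big(\mathbf 1\{X_v=j\}-q_{v,j}\big)(t)\Big|=o(1)\quad(t\ge h), \tag{4}$$
$$\mathbb E\Big|\int_t^{t+t'}g\,(I_uI_v-a_ua_v)\Big|=o(1)\quad(t'\le L). \tag{5}$$
*Estimate (5) also holds with $I_u-a_u$ in place of $I_uI_v-a_ua_v$. All estimates are uniform in the initial state, including the initial $q_u$.*

*Proof.* Couple two switches whose states $(Q,M)$ are at $\ell^1$ distance $r$. Use the same arrivals. Pair idle BSAs, and jobs in service of the same flow, as far as possible, and give paired objects the same clocks and samples.

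Unpaired events occur at rate $O(Nr)$. Paired polls occur at rate $O(N^2)$. They disagree only if they sample one of the $O(Nr)$ flows affected by the discrepancy, which has probability $O(r/N)$. Every event changes the distance by $O(1)$. Hence the expected distance grows by a factor at most $e^{CNt}$ in time $t$.

The functions $\sigma_k$ and $\nu_u$ are $C/N$-Lipschitz in this distance. Their conditional expectations up to $h$ time units ahead are therefore $Ce^{C\tau}/N$-Lipschitz. The total jump rate is $O(N^2)$, so the associated Doob martingales have variance at most $C\tau e^{C\tau}/N$.

Condition on time $t-h$. Let $\hat\nu_u$ be the conditional mean of $\nu_u$ on $[t-h,t]$, and let $\hat q_u$ solve (3) from $q_u(t-h)$ with input $\hat\nu_u$. The variance bound gives
$$N\,\mathbb E\int_{t-h}^t|\nu_u-\hat\nu_u|=o(1).$$
By Lemma 1, $q_u(t)=\hat q_u(t)+o(1)$ in $L^1$. This proves the claims of slowness.

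Now consider the conditional law of $(X_u,X_v)$. It satisfies the forward equation of two independent Erlang chains with inputs $\hat\nu_u,\hat\nu_v$, up to an error of $\ell^1$ norm
$$C\big(1+N\,\mathbb E\big[|\nu_u-\hat\nu_u|+|\nu_v-\hat\nu_v|+M_{uv}\big]\big).$$
On $[t-h/2,t]$, (2) gives $\mathbb EM_{uv}\le Ke^{-\tau/2}+C/N$. The error thus integrates to $o(1)$ on this interval. By Lemma 1, the Erlang chains forget their initial states over the same interval. Hence $(X_u,X_v)(t)$ has conditional law $\hat q_u(t)\otimes\hat q_v(t)+o(1)$.

To prove (4), replace $g_v$ and $q_v$ by their approximations from time $t-h$ and expand the square. The off-diagonal terms are $o(1)$. In (5), the integrand has conditional mean $o(1)$ in $L^1$ given the history $h$ time units earlier. Expanding the square of the integral proves the claim. ∎

We next describe the queues over a window $[0,L]$, with $L\ge1$ fixed. To keep logarithms finite, put $\tilde\sigma_0=0$ and $\tilde\sigma_k=s\max(h_k,\zeta)$, with $\zeta>0$ chosen below. The *flow equations* for $f=uv$ are
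$$\dot x_{f,k}=\lambda_f(x_{f,k-1}-x_{f,k})-\tilde\sigma_ka_ua_v(x_{f,k}-x_{f,k+1}),\qquad k\ge1, \tag{6}$$
with $x_{f,0}=1$ and $x_{f,k}(0)=\mathbf 1\{Q_f(0)\ge k\}$. Their coefficients are random. Put
$$p_{f,k}=x_{f,k}-x_{f,k+1},\qquad \tilde\nu_u=\frac1N\sum_va_v\sum_k\tilde\sigma_kp_{uv,k}.$$
We measure the error $e_{f,k}=\mathbf 1\{Q_f\ge k\}-x_{f,k}$ in the norm
$$\|e\|=\sup_{k,\ell,\mathcal A,\mathcal A'}\frac1{N^2}\Big|\sum_{u\in\mathcal A,\ v\in\mathcal A',\ \lambda_{uv}\ge\ell}e_{uv,k}\Big|,$$
where $\mathcal A,\mathcal A'$ are sets of nodes.

**Lemma 3.** *There is a choice $\zeta=\zeta_N\to0$ such that, uniformly in the initial state and in $t\le L$, $\mathbb E\|e(t)\|=O(\zeta)$. Moreover,*
$$\mathbb E\int_0^L\frac1N\sum_u|\nu_u-\tilde\nu_u|=o(1), \tag{7}$$
$$\mathbb E\sum_kp_{f,k}(L)\,|Q_f(L)-k|\le C\sqrt L+o(1), \tag{8}$$
*where $C$ does not depend on $L$.*

*Proof.* We can write
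$$a_u=\int_0^1\mathbf 1\{a_u>z\}\,dz,\qquad \lambda_f=\int_0^K\mathbf 1\{\lambda_f\ge\ell\}\,d\ell.$$
So multiplication by $a_ua_v$ or by $\lambda_f$ is bounded in $\|\cdot\|$ on every sample path. Comparing (2) with (6) gives
$$\|e(t)\|\le\|\mathcal M(t)\|+\|\mathcal R(t)\|+CL(\zeta+1/N)+C\int_0^t\|e\|.$$
Here $\mathcal M_{f,k}$ is the martingale part of $\mathbf 1\{Q_f\ge k\}$, and
$$\mathcal R_{uv,k}(t)=\int_0^t\sigma_k\mathbf 1\{Q_{uv}=k\}(I_uI_v-a_ua_v).$$

The number of jumps of one queue is dominated by a Poisson variable of mean $CL$. Apply (5) to the levels within a fixed distance of $Q_f(0)$, and then let that distance grow. This gives $\mathbb E\|\mathcal R(t)\|=o(1)$.

Each normalized sum in $\|\mathcal M\|$ has jumps $O(N^{-2})$ at total rate $O(N^2)$. By the exponential martingale inequality, it exceeds a fixed $\eta>0$ with probability $e^{-\Omega(N^2)}$. There are at most $4^N(n+1)$ distinct choices of $(\ell,\mathcal A,\mathcal A')$. With probability $1-o(1)$ no queue jumps more than $N$ times, and then only $O(N^3)$ levels $k$ contribute. A union bound gives $\mathbb E\|\mathcal M(t)\|=o(1)$.

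Neither estimate involves $\zeta$. Choose $\zeta_N\to0$ larger than both estimates and than $1/N$, and apply Gronwall's inequality.

For (7), use (4) to replace $I_v$ by $a_v$ in $\nu_u$. Then write
$$\tilde\sigma_{Q_f}-\sum_k\tilde\sigma_kp_{f,k}=\sum_{k\ge1}(\tilde\sigma_k-\tilde\sigma_{k-1})e_{f,k}.$$
Splitting the nodes $u$ by the sign of their error bounds what remains by $C(\|e\|+\zeta)$.

For (8), let $\varphi(z)=\sqrt{L+z^2}$. By (5), up to terms whose expected integral is $o(1)$, the drift of $\sum_kp_{f,k}\varphi(Q_f-k)$ is at most
$$\frac C{\sqrt L}+a_ua_v\sum_kp_{f,k}(\sigma_k-\sigma_{Q_f})\varphi'(Q_f-k).$$
The sum is nonpositive because $\sigma_k$ is nondecreasing in $k$. Integrate over $[0,L]$. ∎

### C. Drift and Entropy Estimates

A *run* is a sequence of admissible switches with $N\to\infty$, each given an initial distribution and a horizon $T$, with $T\to\infty$. For a process $g$ and a function $U$ of the queues, put
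$$\langle g\rangle=\frac1T\,\mathbb E\int_0^Tg,\qquad \partial U=\frac1T\,\mathbb E\big[U(Q(T))-U(Q(0))\big].$$
Write $g\approx g'$ if $\langle|g-g'|\rangle\to0$, and $g\lesssim g'$ if $\langle(g-g')_+\rangle\to0$. A named node or flow may be chosen arbitrarily in each switch of the run, so estimates are uniform over such choices. We pass to subsequences when convenient.

A run is *stationary* if each switch starts from a stationary distribution. Then $\partial U=0$ for every Lipschitz $U$, as one sees by truncating $U$.

Set $\bar Q_u=N^{-1}\sum_vQ_{uv}$. When the initial states are deterministic, call a flow *long* if $Q_f(0)\ge T^2$.

**Lemma 4.** *Fix $k_0$ and $\eta>0$, and let $f=uv$. Suppose that $\lambda_f-\sigma_ka_ua_v\le-\eta+g(t)$ for all $k\ge k_0$, where $g\ge0$. Then, for deterministic initial states,*
$$\partial Q_f\le-\eta\,\mathbf 1\{f\text{ long}\}+\langle g\rangle+o(1).$$

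*Proof.* Let $\varphi(k)=\sqrt{T+(k-k_0)_+^2}$, which differs from $k$ by $o(T)$. By (2) and (5),
$$\partial Q_f=\big\langle\varphi'(Q_f)(\lambda_f-\sigma_{Q_f}a_ua_v)\big\rangle+o(1).$$
The derivative $\varphi'$ lies in $[0,1]$ and vanishes below $k_0$. For a long flow, $\langle\varphi'(Q_f)\rangle\to1$. ∎

A *potential* is a function $U\ge0$ with $U(0)=0$ and $|U(Q)-U(Q')|\le Cn^{-1}\|Q-Q'\|_1$. Given a constant $\Gamma\ge1$ and functions $W_u$ of the queues with $(\bar Q_u-1)_+\le W_u\le\bar Q_u$, put
$$Z_{uv}=Q_{uv}+\Gamma(W_u+W_v).$$
Call a flow *heavy* if it is long, or if one of its nodes belongs to at least $N/(4\Gamma)$ long flows.

**Lemma 5.** *A class of admissible switches is uniformly stable if there are $\Gamma$, $(W_u)$, a potential $U$ and $\eta>0$ with the following property. In every run from the class with deterministic initial states, and for every choice of $f$,*
$$\limsup\big[\partial(Z_f+U)+5\eta\,\mathbf 1\{f\text{ heavy}\}\big]\le\eta. \tag{9}$$

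*Proof.* There are fixed $T$ and $N_0$ for which the bracket is at most $2\eta$ for all $N\ge N_0$, all initial states and all flows. Otherwise, counterexamples with $T=1,2,\dots$ would form a run violating (9). Define
$$\Psi=\frac1n\sum_fe^{\omega Z_f},\qquad V=e^{\omega U}\Psi.$$

We first show that heavy flows dominate $\Psi$ when it is large. Let $H_u$ be the contribution of long flows to $\bar Q_u$. If $uv$ is not heavy, then
$$Z_{uv}\le(1+2\Gamma)T^2+\Gamma(H_u+H_v).$$
Also, $2\Gamma H_u$ is a combination of the numbers $Q_f/2$ with weights $4\Gamma/N$, whose total is at most one. By Jensen's inequality,
$$e^{2\omega\Gamma H_u}\le1+\frac{4\Gamma}N\sum_{f\ni u}e^{\omega Q_f/2},$$
and the same holds for $v$. Summing over flows, those that are not heavy contribute at most $C_T\sqrt\Psi$ to $\Psi$, for $\omega\le1$. So there is a constant $\Psi_0$ such that heavy flows contribute at least $4\Psi/5$ whenever $\Psi\ge\Psi_0$.

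The increment of $Z_f+U$ over $[0,T]$ is bounded by $2\Gamma$ plus a combination of queue jump counts with bounded total weight. It therefore has exponential moments bounded uniformly in $N$. If $\Psi\ge\Psi_0$ initially and $\omega$ is small, Taylor expansion gives
$$\mathbb EV(T)\le(1-2\omega\eta T+C_T\omega^2)V(0)\le(1-\omega\eta T)V(0).$$

The set $\{\Psi<\Psi_0\}$ is finite. On it, Jensen's inequality bounds $n^{-1}\sum_fQ_f$, and hence $V$, uniformly in $N$. Thus $\mathbb EV(T)\le(1-\omega\eta T)V(0)+C$ from every state. Foster's criterion [21] gives positive recurrence and the stationary bound $\mathbb EV\le C/(\omega\eta T)$, which implies (1). ∎

The next inequality holds for arbitrary inputs. We will therefore not need the qubits to be in equilibrium on their own time scale.

**Lemma 6.** *Let $q^*$ be the Erlang equilibrium with carried load $\rho\in(0,c)$ and availability $a^*$. Put*
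$$F(q)=\sum_jq_j\log\frac{q_j}{q_j^*}-y\log\frac y\rho+y.$$
*There is a function $\mathcal D\ge0$ such that every positive solution of $\dot q=q\mathsf L(\nu(t))$ satisfies*
$$\dot F+(a\nu-\rho)\log\frac a{a^*}\le-\mathcal D(q). \tag{10}$$
*For each $\eta>0$, $\mathcal D$ is bounded away from zero on $\{\|q-q^*\|_1\ge\eta\}$, uniformly for $\rho$ in compact subsets of $(0,c)$.*

*Proof.* Let $g_j=q_j/q_j^*$, and let $J$ have the law $q^*$ conditioned to be less than $c$. Then $J+1$ has the size-biased law of $q^*$. Consequently
$$\hat a:=\mathbb Eg_J=a/a^*,\qquad \hat y:=\mathbb Eg_{J+1}=y/\rho.$$
Differentiation gives
$$\dot F=\mathbb E\Big[(\nu a^*g_J-\rho g_{J+1})\log\frac{g_{J+1}}{\hat yg_J}\Big].$$
By the log-sum inequality, the part containing $\nu$ is at most $-a\nu\log\hat a$. So (10) holds with
$$\mathcal D/\rho=\mathbb E\Big[g_{J+1}\log\frac{g_{J+1}}{g_J}\Big]-\hat y\log\hat y+\log\hat a.$$

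Let $J'$ have law $q^*$. For $j<c$,
$$\mathbb P(J+1\le j)<\mathbb P(J'\le j)<\mathbb P(J\le j).$$
Under the quantile coupling, $J'\in\{J,J+1\}$, and both values have positive probability given $J$. Therefore
$$\mathcal D/\rho=\hat y\,\mathrm{KL}\big(g_{J+1}/\hat y\,\big\|\,g_{J'}\big)+\mathrm{KL}\big(g_{J'}\,\big\|\,g_J/\hat a\big)\ge0,$$
where the arguments are probability densities with respect to the coupling.

By Pinsker's inequality, $\mathcal D$ is at least a positive multiple of the square of
$$\mathbb E|g_{J+1}-\hat yg_{J'}|+\mathbb E|g_J-\hat ag_{J'}|.$$
This expression is continuous in $\rho$ and in $q$ on the closed simplex. If it vanishes, then $g_{j+1}=\hat yg_j=\hat yg_{j+1}$ and $g_j=\hat ag_{j+1}$ for every $j<c$. These identities force all $g_j$ to be positive, then $\hat y=1$, and finally $q=q^*$. Compactness proves the last claim. ∎

Let $\bar{\mathcal D}$ be the average over $u$ of $\mathcal D(q_u)$, taken with reference $q_u^*$. Define
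$$w_{uv}=\log\frac{d\,s^*a_u^*a_v^*}{\lambda_{uv}},\qquad U_0=\frac1{N^2}\sum_fw_fQ_f,\qquad \mathcal S=\frac{Y-Y^*}N\log\frac{s^*}s\ge0.$$

**Proposition 1.** *In every run,*
$$\partial U_0+\langle\bar{\mathcal D}\rangle+\langle\mathcal S\rangle\le K(d-1)\langle G_1\rangle+o(1). \tag{11}$$

*Proof.* Divide $[0,T]$ into windows of length $L$ and restart (6) in each. For $f=uv$, put
$$H_f=\sum_kp_{f,k}(\log p_{f,k}+w_fk),\qquad \beta_k=\tilde\sigma_ka_ua_v,\qquad r_f=\sum_k\beta_kp_{f,k}.$$
For fixed $N$, all birth and death rates lie between two positive constants. Thus $p_f$ is positive after the start of the window and has factorially decaying tails, which justifies termwise differentiation.

Let $j_k=\lambda_fp_{f,k-1}-\beta_kp_{f,k}$ and $\ell_k=\log(d/\max(h_k,\zeta))\ge0$. The product of $j_k$ with $\log\big(\beta_kp_{f,k}/(\lambda_fp_{f,k-1})\big)$ is nonpositive. Hence
$$\begin{aligned}
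\dot H_f&=\sum_{k\ge1}j_k\Big(\log\frac{p_{f,k}}{p_{f,k-1}}+w_f\Big)\le\sum_{k\ge1}j_k\log\frac{d\,s^*a_u^*a_v^*}{\beta_k}\\
&\le(r_f-\lambda_f)\Big(\log\frac{a_u}{a_u^*}+\log\frac{a_v}{a_v^*}+\log\frac s{s^*}\Big)+K\sum_{k\ge0}p_{f,k}\ell_{k+1}.
\end{aligned}$$
We sum over $f$, divide by $N^2$, and average over time.

*Node terms.* These add up to $N^{-1}\sum_u(a_u\tilde\nu_u-\rho_u)\log(a_u/a_u^*)$. By (7) and Lemma 6, and since $F$ is bounded, their average is at most $-\langle\bar{\mathcal D}\rangle+o(1)$.

*Polling term.* Let $\bar y=N^{-1}\sum_uy_u$. By (4), $\bar y\approx2Y/N$. By (7),
$$\frac1{N^2}\sum_f(r_f-\lambda_f)\approx\frac12\Big(\frac{\dot{\bar y}}N+\bar y-\frac{2Y^*}N\Big).$$
The product $\dot{\bar y}\log(S(\bar y)/s^*)$ is the derivative of a bounded function. So the polling term averages to $-\langle\mathcal S\rangle+o(1)$.

*Last term.* The sequence $\ell_k$ is monotone and at most $\log(d/\zeta)$. By Lemma 3, replacing $\sum_kp_{f,k}\ell_{k+1}$ by $\ell_{Q_f+1}$ costs $O(\zeta\log(d/\zeta))=o(1)$. Further,
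$$\frac1n\sum_f\ell_{Q_f+1}\le\frac{d-1}n\sum_f\log\frac1{1-G_{Q_f+1}}\le2(d-1)G_1.$$
The second inequality is immediate if $G_1\le1/2$. Otherwise, note that the $i$-th longest queue has $G_{Q_f+1}\le(i-1)/n$, and that $\int_0^1\log\frac1{1-z}\,dz=1$. Since $n\le N^2/2$, this term contributes at most $K(d-1)\langle G_1\rangle+o(1)$.

Finally, $N^{-2}\sum_fH_f$ equals $U_0$ at the start of each window. The entropy of $p_f$ is at most $\log3+\sum_kp_{f,k}|k-Q_f|$. So by (8), at the end of the window,
$$\mathbb E\Big[\frac1{N^2}\sum_fH_f-U_0\Big]\ge-C\sqrt L-o(1).$$
Summing over windows proves (11) with an additional error $C/\sqrt L$, and $L$ is arbitrary. ∎

### D. Asymptotic Throughput Optimality

**Theorem 1.** *For all $d$, $K$ and $\varepsilon$ there is $\kappa_0$ such that, for every fixed $\gamma/\mu\ge\kappa_0$, the class of all admissible switches is uniformly stable under SLQ($d$).*

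In stationarity the switch makes $dns^*/\sum_f\lambda_f$ queries per entangled pair. This number is bounded independently of $N$.

*Proof.* In this proof the constants $C$ do not depend on $\kappa$, although the $o(1)$ terms may. Since $s^*\ge2\varepsilon\kappa/K$, all $w_f$ are positive for large $\kappa$. Thus $U_0$ is a potential. Put $\delta=\kappa^{-2/3}$.

*Step 1: the whole switch.* If $s<s^*/R$ with $R\ge2$, then $Y-Y^*\ge\varepsilon m/2$, and so $\mathcal S\ge\frac{\varepsilon}{2K}\log R$. Fix $R$ so that this bound is at least $K(d-1)+1$.

By (2), jobs start at total rate $ns\Phi(G_1)+O(N)$. They complete at rate at most $m\mu$. Hence $\langle sG_1\rangle\le C+o(1)$, and
$$\langle G_1\mathbf 1\{s\ge s^*/R\}\rangle\le C/\kappa+o(1).$$
Proposition 1 now gives
$$\langle\bar{\mathcal D}\rangle+\big\langle\mathbf 1\{s<s^*/R\text{ or }G_1>1/2\}\big\rangle\le C/\kappa-\partial U_0+o(1).$$

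Let $\mathcal B$ be the event that $s<s^*/R$, or $G_1>1/2$, or more than $\delta N/2$ nodes have $a_v<\varepsilon/2$. By the last claim of Lemma 6,
$$\langle\mathbf 1_{\mathcal B}\rangle\le C\delta^{-1}(C/\kappa-\partial U_0)+o(1). \tag{12}$$
Outside $\mathcal B$, we have $\sigma_k\ge\kappa/C$ for all $k\ge1$.

*Step 2: one node.* Let $n_u$ be the number of nonempty queues at $u$, divided by $N$. Put
$$\chi(z)=\min\{1,(z/\delta-1)_+\},\qquad \chi_u=\chi(n_u),\qquad W_u=\bar Q_u-\int_0^{n_u}(1-\chi).$$
The drift of $\bar Q_u-n_u$ is at most $Kn_u$. So the drift of $W_u$ is at most
$$\chi_u(\rho_u-I_u\nu_u)+2K\delta+o(1).$$
The process $\chi_u$ is slow and has expected total variation $O(T)$. Lemma 2 and integration by parts in $\dot y_u/N=a_u\nu_u-y_u$ give $\langle\chi_uI_u\nu_u\rangle=\langle\chi_uy_u\rangle+o(1)$.

Choose $\nu_0$, independent of $\kappa$, whose carried load is at least $(1-\varepsilon/2)c$ for every $c\le K$. Suppose $\chi_u>0$ and $\mathcal B$ does not occur. Then at least $\delta N/2$ nonempty flows $uv$ have $a_v\ge\varepsilon/2$. For large $\kappa$ it follows that
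$$\frac1N\sum_v\sigma_{Q_{uv}}a_v\ge\kappa\delta/C\ge\nu_0.$$
By (4), $\langle\chi_u(\nu_0-\nu_u)_+\rangle\le\nu_0\langle\mathbf 1_{\mathcal B}\rangle+o(1)$.

Apply the second inequality of Lemma 1 to the equilibrium with input $\nu_0$ and to $q_u$. Multiplying by $\chi_u$ and integrating by parts gives
$$\langle\chi_u(\rho_u+\varepsilon/2-y_u)\rangle\le\nu_0\langle\mathbf 1_{\mathcal B}\rangle+o(1).$$
Therefore
$$\partial W_u\le-\tfrac\varepsilon2\langle\chi_u\rangle+C\delta+C\langle\mathbf 1_{\mathcal B}\rangle+o(1). \tag{13}$$

*Step 3: one flow.* If $\chi_u<1$, then $\nu_u\le\nu_1:=C\kappa\delta$. The same use of Lemma 1, in the opposite direction, gives
$$(1-\chi_u)\Big(\frac1{1+\nu_1}-a_u\Big)_+\approx0.$$
Since $\kappa/(1+\nu_1)^2$ is of order $\kappa^{1/3}$, for large $\kappa$ and all $k\ge1$ we obtain
$$\lambda_{uv}-\sigma_ka_ua_v\le-1+(K+1)(\chi_u+\chi_v+\mathbf 1_{\mathcal B})+g,$$
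where $g\ge0$ and $g\approx0$.

Take $\Gamma=2(K+2)/\varepsilon$. Lemma 4 and (13) give, for $f=uv$,
$$\partial Z_f\le-\mathbf 1\{f\text{ long}\}-\langle\chi_u\rangle-\langle\chi_v\rangle+C\delta+C\langle\mathbf 1_{\mathcal B}\rangle+o(1).$$
If $3\delta<1/(4\Gamma)$, a node with at least $N/(4\Gamma)$ long flows has $\langle\chi_u\rangle\to1$. By (12), a suitable multiple $U$ of $U_0$ therefore satisfies
$$\partial(Z_f+U)\le-\mathbf 1\{f\text{ heavy}\}+C\kappa^{-1/3}+o(1).$$
For large $\kappa$, Lemma 5 applies with $\eta=1/5$. ∎

### E. Equilibrium State for Heterogeneous Traffic

From now on, $\kappa\ge1$ is arbitrary and fixed.

**Theorem 2.** *Let $d=1$, and put $\xi_{uv}=\lambda_{uv}/(s^*a_u^*a_v^*)$.*

*(a) The admissible switches with $\max_f\xi_f\le1-\varepsilon$ are uniformly stable. As $N\to\infty$, their stationary distributions satisfy*
$$\sup_{f,k}\big|\mathbb P(Q_f\ge k)-\xi_f^k\big|\to0,\qquad \frac1n\sum_f\Big|\mathbb EQ_f-\frac{\xi_f}{1-\xi_f}\Big|\to0.$$

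*(b) For large $N$, no admissible switch with $\max_f\xi_f\ge1+\varepsilon$ is positive recurrent.*

Proposition 1 controls only an average over nodes, whereas stability requires control of every queue. We make this passage in a form that also serves Theorem 3.

Let $0=\sigma_0^*<\sigma_1^*\le\sigma_2^*\le\cdots$ be reference rates, with $\sigma_1^*\ge1/C$. Assume they converge, uniformly over the class of switches, to a bounded limit $\sigma_\infty^*$. For $d=1$ we take $\sigma_k^*=s^*$ for $k\ge1$. A run is *balanced* if
$$\frac1N\sum_v|a_v-a_v^*|+\sup_k|\sigma_k-\sigma_k^*|\approx0. \tag{14}$$
The *margin condition* is that $\lambda_{uv}\le(1-\varepsilon)\sigma_\infty^*a_u^*a_v^*$ for all flows.

**Lemma 7.** *Consider a balanced run. Suppose that the margin condition holds, or that $d=1$ and the run is stationary. Then every node satisfies*
$$a_u\lesssim a_u^*,\qquad \langle|a_u-a_u^*|\rangle\le-\partial\bar Q_u+o(1).$$

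*Proof.* We may assume that $c_u$ is constant and $\rho_u$ converges. Suppose that $a_u\lesssim b$ for a constant $b\ge\lim a_u^*$. This is true for $b=1$.

For all but $o(N)$ of the flows $uv$, we then have $\lambda_{uv}\le\sigma_\infty^*ba_v^*+o(1)$. Under the margin condition this is immediate. In a stationary run it follows from (14) and the identity $\lambda_{uv}=\langle\sigma_{Q_{uv}}a_ua_v\rangle+o(1)$. Discard the other flows.

Fix $b'>b$. The chain with birth rate $\lambda_{uv}$ and death rates $\sigma_k^*b'a_v^*$ is positive recurrent with a uniform margin. Let $\psi_v(t,k)$ be the mean of $a_v^*\sigma^*$, evaluated at the state of this chain at time $L$, given that it is in state $k$ at time $t$.

The function $\psi_v$ is bounded. It is nondecreasing in $k$, because birth–death chains are monotone. In equilibrium the mean death rate equals the birth rate, so $\psi_v(0,0)\to\lambda_{uv}/b'$ uniformly as $L\to\infty$.

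Apply Dynkin's formula to $N^{-1}\sum_v\psi_v(t',Q_{uv}(t+t'))$ for $0\le t'\le L$. The martingale has variance $O(1/N)$. By (5) and the monotonicity of $\psi_v$, up to $o(1)$ in $L^1$,
$$\frac1N\sum_va_v^*\sigma^*_{Q_{uv}(t+L)}\ge\frac1N\sum_v\psi_v(0,0)-C\int_t^{t+L}\big[(a_u-b')_++g\big],$$
where $g$ is the left side of (14). By (4) and (14), the left side of this inequality is $\approx\nu_u(t+L)$.

Letting $L\to\infty$ and $b'\downarrow b$ yields $\rho_u/b\lesssim\nu_u$. Lemma 1 then gives $a_u\lesssim1-B_{c_u}(\rho_u/b)$.

The map $b\mapsto1-B_{c_u}(\rho_u/b)$ is increasing, and its only positive fixed point is $a_u^*$. Its iterates from $1$ therefore decrease to $a_u^*$. It follows that $\rho_u/a_u^*\lesssim\nu_u$, and Lemma 1 gives $\Delta_+(q_u^*,q_u)\approx0$. Hence $a_u\lesssim a_u^*$, and
$$\langle|a_u-a_u^*|\rangle\le\langle\Delta(q_u,q_u^*)\rangle=\langle y_u\rangle-\rho_u+o(1).$$
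Finally, $\bar Q_u+X_u/N$ has drift $\rho_u-X_u$, and $\langle X_u\rangle=\langle y_u\rangle+o(1)$ by the proof of Lemma 2. ∎

**Proposition 2.** *Suppose a class satisfies the margin condition and has potentials $U_1,U_2$ such that, in every run:*

1. *$\limsup\partial U_1\le0$;*
2. *if $\partial U_1\to0$, then $\limsup\partial U_2\le0$;*
3. *if $\partial U_1\to0$ and $\partial U_2\to0$, then the run is balanced.*

*Then the class is uniformly stable. Uniformly in $uv$, the stationary law of $Q_{uv}$ approaches that of the chain with birth rate $\lambda_{uv}$ and death rates $\sigma_k^*a_u^*a_v^*$.*

*Proof.* Consider a balanced run with deterministic initial states. The margin condition and Lemma 4 give constants $\eta_0,C>0$ such that
$$\partial Q_{uv}\le-\eta_0\mathbf 1\{uv\text{ long}\}+C\big\langle|a_u-a_u^*|+|a_v-a_v^*|\big\rangle+o(1).$$
Let $N\phi_u$ be the number of long flows at $u$. Summing over $v$, and using (14) and Lemma 7, gives
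$$(1+C)\,\partial\bar Q_u\le-\eta_0\phi_u+o(1).$$
Take $W_u=\bar Q_u$, $\Gamma=1+C$ and $5\eta=\eta_0/(4\Gamma^2)$. By Lemma 7 again,
$$\partial Z_{uv}\le-\eta_0\mathbf 1\{uv\text{ long}\}+\partial\bar Q_u+\partial\bar Q_v+o(1)\le-5\eta\,\mathbf 1\{uv\text{ heavy}\}+o(1).$$

Now consider all runs with deterministic initial states, balanced or not, and all choices of $f$. Let $\mathcal K$ be the set of limit points of
$$(z_1,z_2,z_3)=\big(\partial U_1,\ \partial U_2,\ \partial Z_f+5\eta\,\mathbf 1\{f\text{ heavy}\}\big).$$
This set is bounded, and it is closed by a diagonal argument. On $\mathcal K$ we have $z_1\le0$. We have $z_2\le0$ where $z_1=0$, and $z_3\le0$ where $z_1=z_2=0$.

By compactness, some $b_2>0$ makes $z_3+b_2z_2<\eta$ on $\mathcal K\cap\{z_1=0\}$. Then some $b_1>0$ makes $z_3+b_2z_2+b_1z_1<\eta$ on all of $\mathcal K$. Lemma 5 applies with $U=b_1U_1+b_2U_2$.

A stationary run is balanced by property 3. By Lemma 7, it has $a_u\approx a_u^*$ for every $u$. Balance of probability flux, together with (2) and (5), gives for $f=uv$
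$$\lambda_f\mathbb P(Q_f=k-1)=\sigma_k^*a_u^*a_v^*\,\mathbb P(Q_f=k)+o(1),\qquad \lambda_f=a_u^*a_v^*\,\mathbb E\sigma^*_{Q_f}+o(1).$$
Take a limit law on $\mathbb N_0\cup\{\infty\}$, and let $p$ be its mass at infinity. The first identity says that its finite part is $1-p$ times the claimed law. The second then reads $\lambda_f=(1-p)\lambda_f+p\,\sigma_\infty^*a_u^*a_v^*$. The margin condition forces $p=0$. ∎

*Proof of Theorem 2.* For $d=1$, Proposition 1 gives $\limsup\partial U_0\le0$. If $\partial U_0\to0$, then $\langle\bar{\mathcal D}\rangle\to0$, so $N^{-1}\sum_u\|q_u-q_u^*\|_1\approx0$. By (4), $s\approx s^*$, and the run is balanced.

In case (a), the weights $w_f=-\log\xi_f$ are positive. Proposition 2 applies with $U_1=0$ and $U_2=U_0$, and the limiting laws are geometric. Convergence of the means follows from (1).

For (b), a sequence of positive recurrent counterexamples would give a stationary run. There $\partial U_0=0$, whatever the signs of the weights, so the run is balanced. Lemma 7 gives
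$$\lambda_{uv}=\langle\sigma_{Q_{uv}}a_ua_v\rangle+o(1)\le s^*a_u^*a_v^*+o(1)$$
for every flow, a contradiction. ∎

### F. Equilibrium State for Homogeneous Traffic

Call a switch *homogeneous* if every pair of nodes is a flow, $\lambda_f=\lambda$ and $c_u=c$. Its node load is $\rho=(N-1)\lambda/\mu$. Put $\alpha=A_c(\rho)^2$.

**Theorem 3.** *Let $d\ge1$.*

*(a) The homogeneous admissible switches with $\lambda\le(1-\varepsilon)s^*\Phi(\alpha)$ are uniformly stable. Define*
$$\pi_0=1,\qquad \pi_{k+1}=\frac1\alpha\Big[1-\Big(1-\frac\lambda{s^*}\pi_k\Big)^{1/d}\Big]. \tag{15}$$
*As $N\to\infty$, their stationary distributions satisfy*
$$\sup_k|\mathbb P(Q_f\ge k)-\pi_k|\to0,\qquad \mathbb EQ_f-\sum_{k\ge1}\pi_k\to0.$$

*(b) For large $N$, no homogeneous admissible switch with $\lambda\ge(1+\varepsilon)s^*\Phi(\alpha)$ is positive recurrent.*

For $d\ge2$ the right side of (11) does not vanish, so we need a different argument. We first show that the nodes synchronize. Define the potential
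$$U_1=\frac1{N^3}\sum_{u,u',v\text{ distinct}}|Q_{uv}-Q_{u'v}|.$$

**Lemma 8.** *In every homogeneous run,*
$$\partial U_1+\Big\langle\frac1{N^2}\sum_{u,u'}\Delta(q_u,q_{u'})\Big\rangle\le o(1).$$

*Proof.* Work in a window of length $L$. Put $z_k=x_{uv,k}-x_{u'v,k}$ and $\Sigma_f=\sum_k\tilde\sigma_kp_{f,k}$. Subtracting two copies of (6), multiplying by signs and summing gives
$$\frac d{dt}\sum_k|z_k|\le-a_ua_v\sum_k(\tilde\sigma_k-\tilde\sigma_{k-1})|z_k|+|a_u-a_{u'}|\,a_v\Sigma_{u'v}.$$
The sum on the right is at least $|\Sigma_{uv}-\Sigma_{u'v}|$. Summing over $v$ therefore yields
$$\frac d{dt}\,\frac1N\sum_{v,k}|x_{uv,k}-x_{u'v,k}|\le-a_u|\tilde\nu_u-\tilde\nu_{u'}|+\tilde\nu_{u'}|a_u-a_{u'}|+O(1/N).$$

Add the first inequality of Lemma 1 and average over $u,u'$. By (7), the right sides cancel up to a term whose expected integral is $o(1)$. The averaged distance between the solutions of (6) starts the window at $U_1$. By (8), its expected shortfall below $U_1$ at the end is at most $C\sqrt L+o(1)$. Sum over windows and let $L\to\infty$. ∎

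Pass to a subsequence along which $c$ is constant and $\lambda$ and the function $S$ converge. We keep the same symbols for the limits. Then $s^*\to S(\lambda)$ and $\alpha\to A_c(\lambda)^2$. Put
$$R_\theta(z)=S(\theta)\,\Phi\big(A_c(\theta)^2z\big).$$
This is nonincreasing in $\theta$. So for each $x\in[0,1]$, the equation $\theta=R_\theta(x)$ has a unique root $\theta(x)\in[0,c)$. The root is continuous and strictly increasing in $x$. Case (a) of Theorem 3 implies $\lambda<\theta(1)$, and case (b) implies $\lambda>\theta(1)$.

Let $x_k(t)$ be the fraction of flows with at least $k$ waiting jobs. The vector $x$ lies in $\mathcal X=\{1=x_0\ge x_1\ge\dots\ge0\}$, which is compact in the product topology. Let $U_2=n^{-1}\sum_fQ_f$.

**Lemma 9.** *Suppose that $\partial U_1\to0$, and write $\theta=\theta(x_1)$. Then*
$$s\approx S(\theta),\qquad \frac1N\sum_u|a_u-A_c(\theta)|\approx0,\qquad G_k\approx A_c(\theta)^2x_k,\qquad \partial U_2=\lambda-\langle\theta\rangle+o(1).$$
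*Viewed from a uniformly chosen time in $[0,T]$, every weak limit of $x$ is a stationary process solving*
$$\dot x_k=\lambda(x_{k-1}-x_k)-R_{\theta(x_1)}(x_k)+R_{\theta(x_1)}(x_{k+1}),\qquad k\ge1,\ t\in\mathbb R. \tag{16}$$

*Proof.* Let $q$ and $\nu$ be the averages of $q_u$ and $\nu_u$ over the nodes, and let $a,y$ correspond to $q$. Lemma 8 gives $N^{-1}\sum_u\|q_u-q\|_1\approx0$, and hence $\dot q/N\approx q\mathsf L(\nu)$.

Applying (4) at each end of the flows gives $G_k\approx a^2x_k$. Also $s\approx S(y)$. The exact identity $N\sum_uI_u\nu_u=2ns\Phi(G_1)$ and (4) give
$$a\nu\approx\Theta(a,y):=S(y)\Phi(a^2x_1).$$

Observe $q$ from a uniformly chosen time, on the time scale $1/N$. These processes are uniformly Lipschitz. In every weak limit, $x_1$ is constant in time and $q$ is a stationary solution of $\dot q=q\mathsf L(\Theta/a)$. We claim that $q$ is the Erlang equilibrium with carried load $\theta=\theta(x_1)$. This is clear if $x_1=0$.

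If $x_1>0$, put $\hat a=A_c(\theta)$ and $a_0(y)=\sup\{a\in[0,1]:\Theta(a,y)\le\theta\}$. The function $a_0$ is positive and nondecreasing, and $a_0(\theta)=\hat a$. Moreover, $(\Theta-\theta)\log(a/a_0(y))\ge0$. Since $\Theta=\dot y+y$,
$$(\Theta-\theta)\log\frac a{\hat a}\ge(\dot y+y-\theta)\log\frac{a_0(y)}{\hat a}\ge\dot y\log\frac{a_0(y)}{\hat a}.$$
By Lemma 6 with reference load $\theta$, the bounded function $F(q)+\int_\theta^y\log(a_0/\hat a)$ has derivative at most $-\mathcal D(q)$. Stationarity forces $\mathcal D(q)=0$, which proves the claim.

Thus $y\approx\theta$ and $a\approx A_c(\theta)$, giving the first three relations. By (2), the drift of $U_2$ is $\lambda-s\Phi(G_1)+o(1)$, which gives the fourth. The drift of $x_k$ is
$$\lambda(x_{k-1}-x_k)-s\Phi(G_k)+s\Phi(G_{k+1})+o(1),$$
and its martingale part vanishes on bounded intervals. This gives tightness and (16). The limit is stationary because $T\to\infty$. ∎

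It remains to show that stationary solutions of (16) cannot oscillate. We need an inequality comparing $d$ choices with fewer choices.

**Lemma 10.** *Let $j\in\{0,\dots,d\}$ and $D=\Phi_d-\Phi_j$. Let $0<x<z<1$, and define $y$ by $\Phi(y)=\Phi(x)x/z$. Then*
$$\frac{z\Phi'(x)}{\Phi(x)}\big(D(y)-D(x)\big)\le D(x)-D(z). \tag{17}$$

*Proof.* Assume $j<d$, since otherwise $D=0$. Put $r=x/z$, $b=\Phi(x)$ and $\omega=x\Phi'(x)/(bD(x))$. We have $D=\hat D\circ\Phi$, where
$$\hat D(b)=(1-b)^{j/d}-(1-b)=(1-j/d)\,b-\sum_{i\ge2}e_ib^i,\qquad e_i\ge0.$$
Inequality (17) says that $D(z)/D(x)\le P(r)$, where
$$P(r)=1-\omega\,\frac{\hat D(rb)-\hat D(b)}r=\big[1-\omega(1-j/d)b\big]+\omega D(x)r^{-1}+\omega\sum_{i\ge2}e_ib^ir^{i-1}.$$

The constant term is nonnegative, because
$$D(x)=x\sum_{i=j}^{d-1}(1-x)^i\ge(d-j)x(1-x)^{d-1}.$$
So $P$ has nonnegative coefficients, and $P(1)=1$. Jensen's inequality gives $P(r)\ge r^{P'(1)}$, where $P'(1)=-xD'(x)/D(x)$.

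On the other hand,
$$\frac{tD'(t)}{D(t)}=-\frac{jt}{1-t}+\frac{d-j}{\sum_{i=0}^{d-j-1}(1-t)^{-i}}$$
is nonincreasing in $t$. Integrating from $x$ to $z$ against $dt/t$ gives $D(z)/D(x)\le r^{P'(1)}$. ∎

**Lemma 11.** *If $\lambda<\theta(1)$, every solution of (16) in $\mathcal X$ defined for all $t\in\mathbb R$ satisfies $\theta(x_1(t))\ge\lambda$ for all $t$.*

*Proof.* These solutions form a compact set that is invariant under time shifts. Choose one that minimizes $\lambda':=\theta(x_1(0))$, and suppose that $\lambda'<\lambda$. Then $\dot x_1(0)=0$. This excludes $x_1(0)=0$, so $\lambda'>0$.

Write $R^\circ=R_{\lambda'}$, $\alpha^\circ=A_c(\lambda')^2$ and $R=R_{\theta(x_1(t))}$. For $p\in[0,1]$ we have $\Phi_d(pz)=\mathbb E\Phi_J(z)$, where $J$ is binomial with parameters $d$ and $p$. Since $\theta(x_1(t))\ge\lambda'$, it follows that
$$R\text{ is a convex combination of the functions }z\mapsto S(\lambda')\Phi_j(\alpha^\circ z),\quad 0\le j\le d. \tag{18}$$
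In particular, $R$ is a convex nondecreasing function of $R^\circ$.

Define $g_k=\lambda'x_{k-1}-R^\circ(x_k)$. We will show that $g_k\le0$ for all $k$ and $t$. By minimality, $g_1\le0$. Also $R^\circ(1)\ge\lambda'$, so concavity gives $R^\circ(z)\ge\lambda'z$ on $[0,1]$. Therefore
$$g_k\le\lambda'(x_{k-1}-x_k). \tag{19}$$

Suppose that $g^*=\sup_{k,t}g_k(t)>0$. By taking a limit of shifts in $t$, and if necessary in $k$, we may assume that the supremum is attained. The limit may be indexed by all integers. It satisfies the same differential equations, with a function $R$ that is continuous in time and still obeys (18).

At a point where $g_k=g^*$, write $z=x_{k-1}$, $x=x_k$, $y=x_{k+1}$ and $\beta=(R^\circ)'(x)$. By (19), $z>x$. By concavity,
$$\Xi:=\beta(z-x)-R^\circ(z)+R^\circ(x)\ge0.$$
Substituting the differential equations into $\dot g_k=\lambda'\dot x_{k-1}-\beta\dot x_k$ gives
$$\dot g_k=\lambda(g_{k-1}-g^*)-\lambda\Xi-\lambda'\big(R(z)-R(x)\big)+\beta\big(R(x)-R(y)\big). \tag{20}$$
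We claim that
$$\beta\big(R(x)-R(y)\big)\le\lambda'\big(\Xi+R(z)-R(x)\big). \tag{21}$$

This is clear if $x=0$. Otherwise, define $y_0$ by $R^\circ(y_0)=R^\circ(x)x/z$, and put $\phi=\lambda'z/R^\circ(x)\ge1$. The inequality $g_{k+1}\le g_k$ says that
$$R^\circ(x)-R^\circ(y)\le\lambda'(z-x)=\phi\big(R^\circ(x)-R^\circ(y_0)\big).$$
Since $R$ is a convex nondecreasing function of $R^\circ$, it follows that $R(x)-R(y)\le\phi\,(R(x)-R(y_0))$.

By (18), Lemma 10 applies by linearity to $D=R^\circ-R$, with arguments scaled by $\alpha^\circ$. After rearrangement it reads
$$\frac{\beta z}{R^\circ(x)}\big(R(x)-R(y_0)\big)\le\Xi+R(z)-R(x).$$
These two inequalities prove (21).

At the maximum, (20) and (21) give $0=\dot g_k\le\lambda(g_{k-1}-g^*)$. Hence $g_{k-1}=g^*$ at the same time. Repeating this step, we either reach $g_1=g^*$, which is false, or contradict (19), because the $x_k$ are bounded by one. Thus all $g_k\le0$.

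For the minimizing solution at time $0$, we have $R=R^\circ$ and $R^\circ(x_1)=\lambda'$. Using $g_2\le0$,
$$0=\dot x_1=\lambda(1-x_1)-\lambda'+R^\circ(x_2)\ge(\lambda-\lambda')(1-x_1).$$
So $x_1=1$ and $\lambda'=\theta(1)>\lambda$, a contradiction. ∎

*Proof of Theorem 3.* For (a), let $\sigma_k^*$ be $s^*$ times the value of $h_k$ at $G_k=\alpha\pi_k$ and $G_{k+1}=\alpha\pi_{k+1}$. Recursion (15) reads $s^*\Phi(\alpha\pi_{k+1})=\lambda\pi_k$. Concavity of $\Phi$ gives $\pi_k\le(1-\varepsilon)^k$. Thus $\sigma_k^*\to d\,s^*$ uniformly, and the margin condition follows from $\Phi(\alpha)\le d\alpha$. The chain with birth rate $\lambda$ and death rates $\alpha\sigma_k^*$ has stationary tails $\pi_k$.

We check the hypotheses of Proposition 2. Property 1 is Lemma 8. If $\partial U_1\to0$, then Lemmas 9 and 11 give $\lambda\lesssim\theta(x_1)$, and property 2 follows.

If also $\partial U_2\to0$, then $\theta(x_1)\approx\lambda$. Every limiting solution of (16) then has $x_1\equiv\pi_1$. Its equation for $x_1$ gives $x_2\equiv\pi_2$, and inductively $x_k\equiv\pi_k$. So $G_k\approx\alpha\pi_k$ for each $k$. This holds uniformly in $k$, since both sequences are monotone and $\pi_k\to0$. By Lemma 9 the run is balanced, which is property 3. Proposition 2 and (1) prove (a).

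For (b), a stationary run has $\partial U_1=\partial U_2=0$. Lemma 9 then gives $\lambda\le\theta(1)$, a contradiction. ∎

## IV. Numerical Results

The values in this section are evaluations of the limiting formulas, not simulations. Consider a homogeneous switch with one qubit per node and $m=N/2$. Its node load $\rho$ equals the BSA utilization. By Theorem 3, the limiting stability threshold solves
$$\rho=\big(\kappa-(\kappa-1)\rho\big)\Big[1-\big(1-(1-\rho)^2\big)^d\Big].$$

| $\gamma/\mu$ | $d=1$ | $d=2$ | $d=5$ |
|---|---|---|---|
| 1 | 0.38 | 0.48 | 0.59 |
| 10 | 0.62 | 0.69 | 0.77 |
| 100 | 0.80 | 0.84 | 0.88 |

With unlimited qubits, the equilibrium of [1] exists at every utilization below one, for all $d$ and $\gamma$. With one qubit, additional choices and faster back-off increase the sustainable load itself.

The second choice also has a larger effect on delay. At $\rho=0.35$ and $\gamma=\mu$, the limiting mean queue size falls from $4.83$ for $d=1$ to $0.80$ for $d=2$. The unlimited-qubit formula gives $0.54$ and $0.24$. Mean waiting times follow on dividing by $\lambda$.

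## V. Conclusion

We showed that a mean-field description of SLQ($d$) remains valid in large dense switches when nodes have few communication qubits. With sufficiently fast back-off, the policy stabilizes every admissible traffic pattern, for every $d$. For each fixed $\gamma/\mu\ge1$, we found the limiting stability region and queue size distributions in two cases: heterogeneous traffic with $d=1$, and homogeneous traffic with any $d$.

We have not determined the exact region for heterogeneous traffic with $d\ge2$ at a fixed back-off rate, and our compactness arguments give no explicit $N_0$. Sparse flow graphs, flow-dependent service rates and slow back-off are also outside the scope of these results.
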